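# Hybrid multi-consensus for generic nonlinear agents with time- and state-driven jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical nonlinear agents in $\mathbb R^d$, with Laplacian coupling over one digraph during flows and over another at jumps. For generic entire agent and coupling maps, we prove that two agents can agree at many consecutive jumps only if the state enters the subspace of a partition that groups them and is almost equitable for both digraphs. If $d\ge2$ and the union of the digraphs is strongly connected, this holds for all initial conditions and all jump times, state-driven ones included. For arbitrary digraphs, it holds if $d\ge2$ and no autonomous proper subnetwork rests during a flow interval, and also in every dimension if the dwell times belong to a countable set fixed in advance. The conclusion fails for linear integrators, and for an open set of scalar agents with state-driven jumps. For bounded solutions with dwell-time bounds, uniform versions of these assumptions yield a characterization of asymptotic agreement.

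**Keywords:** Multi-agent systems; Hybrid systems; Multi-consensus; Almost equitable partitions; Generic properties.

## 1. Introduction

The agents of a network often split into clusters, each following its own trajectory. A basic question is whether these clusters can be read from the communication graph. Almost equitable partitions (AEPs) are the natural candidates, since agents that start together in the cells of an AEP stay together. Monaco and Ricciardi Celsi (2019) used them to study multi-consensus of integrators. Cristofaro and Mattioni (2021) considered scalar integrators that use one digraph while flowing and another at time-driven jumps. They associated the clusters with a partition that is almost equitable for both digraphs, regardless of the jump times. They left open the cases of non-scalar agents and state-driven jumps.

The difficult direction is necessity: must agreement come from an AEP? For linear integrators it need not (Example 1). For differential equations on networks, the corresponding question is that of rigid synchrony. It was studied for equilibria by Golubitsky et al. (2005) and for periodic orbits by Golubitsky et al. (2010) and Stewart (2022). Joly and Percie du Sert (2025) proved that all synchrony patterns of a generic admissible vector field are balanced. For multiplex networks, Kovalenko et al. (2025) showed that equitability in every layer is necessary when the coupling terms are linearly independent along the trajectory.

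These results do not cover jumps. The jump graph acts at isolated instants, so the relations it imposes cannot be differentiated in time. Moreover, each jump brings a new free parameter, its instant, which a triggering rule may use to satisfy those relations. Finally, agents may revisit earlier values, so that one coincidence can serve many times.

The contribution of this paper is threefold.

- For generic agents of dimension $d\ge2$ and a strongly connected union graph, no choice of jump times sustains an agreement that is not due to a common AEP (Theorem 1). The same holds for arbitrary digraphs if no autonomous proper subnetwork rests during a flow interval. It also holds for all digraphs and all $d$ if the dwell times lie in a prescribed countable set.
- The dimension threshold is sharp. For an open set of scalar agents, a state-driven rule creates clusters that are not almost equitable (Example 2).
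- For bounded solutions with dwell-time bounds, and under uniform versions of the same assumptions, we characterize asymptotic agreement (Theorem 2). For generic agents close to the linear model whose root components stay apart, the clusters are exactly the cells of one partition determined by the two digraphs.

The proof counts the degrees of freedom of a solution twice, forward and backward in time. Genericity is expressed by a predimension inequality, an idea that goes back to Hrushovski (1993) and appears for generic functions in Zilber (2002) and Le Gal (2010). The new ingredient is the double count, which controls the free jump times and the repeated values together.

Section 2 reviews the tools, and Section 3 introduces the systems. Section 4 states the problem and proves the required facts on flows. Section 5 contains the main results, Section 6 gives examples, and Section 7 concludes.

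*Notations.* A network state is an $N\times d$ matrix $x$ with rows $x_i$. Maps on $\mathbb R^d$ act row by row. The partition of the agents according to equal rows is $\pi(x)$. For a subspace $V\subseteq\mathbb R^N$, $V^d$ is the space of states with all columns in $V$. A subspace is *rational* if it has a rational basis. For a finite set $P$ and a map $\gamma$, $\gamma(P)$ is the list $(\gamma(p))_{p\in P}$.

## 2. Review on partitions, genericity and rank

### 2.1. Digraphs and almost equitable partitions

The Laplacian of a digraph on $\{1,\dots,N\}$ is given by $(Lx)_i=\sum_k(x_i-x_k)$, where $k$ runs over the in-neighbors of $i$. For a partition $\pi$, let $\mathcal P(\pi)$ be the span of the characteristic vectors of its cells. The partition is an *AEP* if any two nodes of one cell have equally many in-neighbors in each other cell. Equivalently, $L\mathcal P(\pi)\subseteq\mathcal P(\pi)$.

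An *ancestor* of $i$ is a node with a directed path to $i$, possibly of length zero. A set of nodes is *closed* if it contains all in-neighbors of its nodes. The minimal nonempty closed sets $\mathcal R_1,\dots,\mathcal R_\mu$ are the *root components*. The *exclusive part* $\mathcal H_l$ consists of the nodes with ancestors in $\mathcal R_l$ and in no other root component. It is closed. The remaining nodes form the *common part*.

### 2.2. Generic entire maps

Let $\mathcal E$ be the space of maps $\mathbb R^d\to\mathbb R^{2d}$ that extend holomorphically to $\mathbb C^d$, with locally uniform convergence on $\mathbb C^d$. It is a separable Fréchet space. A property is *generic* if it holds outside a countable union of nowhere dense sets. We use the following standard form of transversality.

**Proposition 1.**

(i) *Let $E(\theta,w)$ map an open subset of $\mathcal E\times\mathbb R^n$ to $\mathbb R^m$, with $m>n$. Assume that $E$ and its derivatives in $w$ and in the polynomial directions of $\theta$ are continuous. For generic $\theta$, the map $E(\theta,\cdot)$ has no zero at which these derivatives span $\mathbb R^m$.*

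(ii) *Let $J\theta(p)\in\mathbb R^\nu$ list the partial derivatives of $\theta$, from order zero up to a fixed order, at the points $p=(p_1,\dots,p_r)$. Let $X\subset\mathbb R^{rd}\times\mathbb R^\nu$ be a $C^1$ submanifold of dimension less than $\nu$. For generic $\theta$, no tuple $p$ of distinct points has $(p,J\theta(p))\in X$.*

*Proof.* (i) Consider the zeros at which the derivatives in $w$ and along polynomials of degree at most $D$ span $\mathbb R^m$. They form a locally closed set, hence a countable union of closed sets with $w$ bounded. The projections of these sets to $\mathcal E$ are closed.

Over any translate of the space of polynomials of degree at most $D$, these zeros form a manifold of dimension smaller than that of the translate. Each projection therefore meets the translate in a null set, and so has empty interior. Now take the union over $D$.

(ii) Cover $X$ by countably many zero sets of submersions $\Psi$ with more than $rd$ components. Apply (i) to $\Psi(p,J\theta(p))$. Hermite interpolation gives the spanning condition. ∎

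### 2.3. Rank of real tuples

Fix countably many real constants and countably many analytic maps on open sets. Start from the sets given by polynomial equations and inequalities over $\mathbb Q$, the singletons of the constants, and the graphs of the maps restricted to compact boxes with rational vertices. Call a set *definable* if it is obtained from these by finitely many Boolean operations, products and coordinate projections.

There are countably many definable sets. They form an o-minimal structure, and each is a finite union of $C^1$ submanifolds (van den Dries, 1986, 1998).

For finite real tuples $u,w$, the *rank* $\operatorname{rk}(u\mid w)$ is the least dimension of a fiber $\{u':(u',w)\in X\}$ that contains $u$, with $X$ definable. We omit $w$ when it is empty. The rank depends only on the sets of entries of $u$ and $w$, and is at most the number of entries of $u$. It satisfies (Pillay, 1988, Section 1)
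$$
\operatorname{rk}(u,v\mid w)=\operatorname{rk}(v\mid w)+\operatorname{rk}(u\mid v,w),\qquad
\operatorname{rk}(u\mid v,w)\le\operatorname{rk}(u\mid w).\tag{1}
$$
We say that $w$ *determines* $u$ if $\operatorname{rk}(u\mid w)=0$. We say that $u$ is *free over* $w$ if this rank equals the length of $u$. Three consequences will be used.

- **(R1)** An isolated point of a definable fiber over $w$ is determined by $w$.
- **(R2)** If $C$ is a rational linear map of rank $r$ on $\mathbb R^n$, then $\operatorname{rk}(u\mid Cu)\le n-r$. If $u$ is free over $w$, then $\operatorname{rk}(Cu\mid w)=r$.
- **(R3)** If $w$ is free over $U$, and $U$ determines $u$ and $v$, then $\operatorname{rk}(u\mid v)=\operatorname{rk}(u\mid v,w)$.

For (R3), note that $w$ is free over both $v$ and $(u,v)$, and expand $\operatorname{rk}(u,w\mid v)$ in the two possible orders.

## 3. Nonlinear hybrid multi-agent systems

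Let $\mathcal G_{\rm f}$ and $\mathcal G_{\rm j}$ be the flow and jump digraphs, with Laplacians $L_{\rm f}$ and $L_{\rm j}$. We consider the hybrid system (Goebel et al., 2012)
$$
\dot x=f(x)-L_{\rm f}\,h(x),\qquad x^+=e(x)-L_{\rm j}\,g(x),\tag{2}
$$
where $\theta=(f,h)$ and $\gamma=(e,g)$ belong to $\mathcal E$. The model of Cristofaro and Mattioni (2021) is the case $d=1$ of
$$
f(x)=0,\qquad h(x)=e(x)=x,\qquad g(x)=\alpha x.\tag{3}
$$

Jumps occur at instants $t_0<t_1<\cdots$, with dwell times $\tau_s=t_{s+1}-t_s$. These instants may be produced by a clock, by a state-dependent rule or by an adversary. Let $y_s$ and $z_s$ be the states just before and just after jump $s$, and let $\Phi$ be the flow map. Then
$$
z_s=e(y_s)-L_{\rm j}\,g(y_s),\qquad y_{s+1}=\Phi_{\tau_s}(z_s).
$$

A *common AEP* is an AEP of both digraphs. For such a partition $\pi$, the space $\mathcal P(\pi)^d$ is invariant under flows and jumps.

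**Definition 1.** A state $x$ is *equitable* if $\pi(x)$ is a common AEP.

**Definition 2.** An agent *rests* on a flow interval if its state is constant there, and otherwise it *moves*. The interval is *singular* if the set of resting agents is nonempty, is not the whole network, and is closed in $\mathcal G_{\rm f}\cup\mathcal G_{\rm j}$.

There are no singular intervals when the union graph is strongly connected. In general, a singular interval requires a whole root component of the union graph to jump exactly onto an equilibrium of its flow.

## 4. The cluster identification problem

We ask whether a solution of (2) can keep avoiding equitable states. A state with pairwise distinct rows is equitable, so such a solution must sustain coincidences that the graphs do not explain.

Fix a countable set $T\subset(0,\infty)$. Given $\theta$, ranks refer to the structure generated by the constants in $T$, by $\theta$, and by the flow maps of all finite digraphs. This structure does not involve $\gamma$. Hence, by Proposition 1(ii), a generic $\gamma$ satisfies
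$$
\delta(P):=\operatorname{rk}(P,\gamma(P))-2d|P|\ \ge\ 0\qquad\text{for every finite }P\subset\mathbb R^d.\tag{4}
$$
This is the only property of the jump maps that we need.

Applying Proposition 1(ii) to real algebraic sets defined over $\mathbb Q$ shows that a generic $\theta$ satisfies
$$
\operatorname{trdeg}_{\mathbb Q}\mathbb Q\big(p,J\theta(p)\big)\ge\nu\tag{5}
$$
for all tuples $p$ of distinct points and all orders. We assume (5) from now on.

**Proposition 2.** *Let $p_1(t),\dots,p_r(t)$ be distinct analytic curves in $\mathbb R^d$, and put $w=(\theta(p_1),\dots,\theta(p_r))$. Suppose that each $\dot p_k$ is a rational function of $w$ over $\mathbb Q$, with nonvanishing denominator. Let $H$ be a polynomial over $\mathbb Q$ with $H(w(t))\equiv0$. If $p_l$ is not constant, then the partial derivatives of $H$ with respect to the entries of $\theta(p_l)$ vanish along $w(t)$.*

*Proof.* Otherwise, choose a time at which the points are distinct, a component $\dot p_l^{\,a}$ is nonzero, and a partial derivative $\partial H/\partial\theta^b(p_l)$ is nonzero. Let $\nabla_k$ denote the gradient in the entries of $\theta(p_k)$. Differentiating $m\ge1$ times gives
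$$
0=\sum_k\nabla_kH\cdot D^m\theta(p_k)[\dot p_k,\dots,\dot p_k]+H_m,
$$
where $H_m$ is rational in the derivatives of $\theta$ of order less than $m$.

The coefficient of $\partial_a^m\theta^b(p_l)$ is nonzero. So this number is a rational function of the other derivatives of order at most $m$. Using $m=1,\dots,rd+1$, the field in (5) for order $rd+1$ is generated by $rd+\nu-(rd+1)$ numbers. This contradicts (5). ∎

**Proposition 3.** *On any flow interval, the partition $\sigma$ of the agents according to identical trajectories is an AEP of $\mathcal G_{\rm f}$. The resting agents form a closed set of $\mathcal G_{\rm f}$, and their states have rank zero.*

*Proof.* Let $p_k$ be the trajectory of the cell $\rho_k$ of $\sigma$, and put $c_{ik}=(L_{\rm f}\mathbf 1_{\rho_k})_i$. For $i\in\rho_l$,
$$
\dot p_l=f(p_l)-\sum_kc_{ik}h(p_k).\tag{6}
$$
If $p_l$ is constant, Proposition 2 gives $c_{ik}=0$ for every nonconstant $p_k$. Since $-c_{ik}$ counts the in-neighbors of $i$ in $\rho_k$, the resting set is closed.

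Let $P$ be the set of constant trajectories. Choosing one agent in each resting cell, (6) gives a square system of equations for $P$. It expresses $f(P)$ linearly in terms of $h(P)$. By (5) at order one, the entries of $P$, $h(P)$ and $D\theta(P)$ are algebraically independent.

The Jacobian determinant of the system is a polynomial in $D\theta(P)$. This polynomial equals $1$ at $Df=I$, $Dh=0$, so it does not vanish at algebraically independent arguments. Thus $P$ is an isolated solution, and $\operatorname{rk}(P)=0$.

Finally, if $i$ and $i'$ share a cell, then $\sum_k(c_{ik}-c_{i'k})h(p_k)\equiv0$. The coefficients of the nonconstant curves vanish by Proposition 2. The others vanish by the independence of $h(P)$. Hence $\sigma$ is an AEP. ∎

**Proposition 4.** *Let $y=\Phi_\tau(z)$ with $\tau>0$. Then $\operatorname{rk}(y\mid z)\le\operatorname{rk}(\tau)\le1$. Moreover, $(z,w)$ determines $y$ in each of the following cases:*

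- *$\tau\in T$;*
- *all agents rest;*
- *$w$ determines the row $y_i$ of a moving agent;*
- *$\pi(y)$ is not an AEP of $\mathcal G_{\rm f}$.*

*The same statements hold with $y$ and $z$ exchanged.*

*Proof.* The pair $(z,\tau)$ determines $y$, which gives the bound and the first case. In the second case $y=z$. In the third, $\tau$ is an isolated solution of the analytic equation $\Phi_t(z)_i=y_i$. In the fourth, Proposition 3 shows that two agents with different trajectories meet at time $\tau$, and their meeting times are isolated. In both cases (R1) applies. For the last assertion, reverse time. ∎

The next result excludes accidental collisions along flows that start from a state of full rank.

**Proposition 5.** *The following holds for generic $\theta$. Let $V\subseteq\mathbb R^N$ be rational, and let $z\in V^d$ have rank $d\dim V$. Let $y=\Phi_\tau(z)$ with $\tau>0$, where $\tau\in T$ or $d\ge2$. Then $\pi(y)$ is an AEP of $\mathcal G_{\rm f}$, and $V\subseteq\mathcal P(\pi(y))$.*

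*Proof.* First fix a digraph and a *rational* initial state $z$. We show that, for generic $\theta$, agents with different trajectories do not meet at a time in $T$, nor at any positive time if $d\ge2$. There are only countably many such digraphs and states.

For $\tau\in T$, the set of $\theta$ for which two given agents have different trajectories and meet at $\tau$ is locally closed. Replacing $\theta$ by $\lambda\theta$ rescales time, and meeting times are isolated. So this set has empty interior and is nowhere dense.

Now let $d\ge2$. Generically all agents have nonzero initial velocity. Call $t>0$ an *event* if $x_i(t)=x_k(t)$ for two different trajectories, or if $x_i(t)=z_k$ for some $i,k$. If there is an event, analyticity gives a first one, $t^*$. Let $E(\theta,t)\in\mathbb R^d$ be the difference that vanishes there. By Proposition 1(i) with $n=1$, it suffices to show that the derivative of $E$ along polynomial perturbations of $f$ is onto.

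Let $p_1,\dots,p_r$ be the distinct trajectories on $[0,t^*]$. We claim that $p_l(t)=p_k(t')$ has only finitely many solutions with $(l,t)\ne(k,t')$.

Otherwise, for some $l,k$, this semianalytic set of solutions contains the graph of a nonconstant analytic function $t'=\omega(t)$. Put $u=\dot p_l(t)$ and $v=\dot p_k(\omega(t))$, so that $u=\omega'v$. On a subinterval some component $v^a$ is nonzero, and $\omega'=u^a/v^a$. Proposition 2 therefore applies to the distinct curves among all $p_m(t)$ and $p_m(\omega(t))$, with
$$
H=u^av^b-u^bv^a,\qquad b\ne a.
$$
By (6), both $u$ and $v$ equal $f(p_l(t))$ plus a combination of values of $h$. Hence $\partial H/\partial f^b(p_l)=u^a-v^a$, which must vanish. Thus $\omega(t)=t+c$, with $0<|c|<t^*$. By symmetry assume $c>0$. Analytic continuation gives $p_k(c)=p_l(0)$, which is an earlier event. This proves the claim.

By Proposition 3, the reduced system (6) remains valid when $f$ is perturbed. Suppose a nonzero covector annihilates the derivative of $E$. The adjoint variational equation of (6) then has a nonzero solution $(\psi_1,\dots,\psi_r)$ such that
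$$
\sum_l\int_0^{t^*}\psi_l(t)\cdot\varphi(p_l(t))\,dt=0
$$
for every polynomial map $\varphi$. By density, the sum of the images of the measures $\psi_l\,dt$ under the curves $p_l$ is zero. The claim rules out cancellation between different times or curves. Hence all $\psi_l$ vanish, a contradiction.

We have shown that $\pi(\Phi_t(z))$ is an AEP of $\mathcal G_{\rm f}$ for rational $z$ and the stated times. Now take $z$ as in the statement, and suppose $\pi(y)$ is not such an AEP. Choose a compact rational box around $(\tau,z)$ in the domain of $\Phi$, with positive times. Consider the states $z'\in V^d$ such that $\pi(\Phi_t(z'))=\pi(y)$ for some $(t,z')$ in the box, requiring $t=\tau$ if $d=1$.

This set is definable, contains $z$, and has no rational point. Its dimension is therefore less than $d\dim V$, a contradiction. So $\pi(y)$ is an AEP of $\mathcal G_{\rm f}$. By invariance, $z\in(V\cap\mathcal P(\pi(y)))^d$, and the rank of $z$ forces $V\subseteq\mathcal P(\pi(y))$. ∎

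## 5. Main results

### 5.1. The multi-consensus clusters

**Theorem 1.** *Fix $d\ge1$ and a countable set $T\subset(0,\infty)$. The following holds for generic $(\theta,\gamma)\in\mathcal E\times\mathcal E$. Take any two digraphs on any number $N$ of nodes, and set*
$$
M=(15N^2)^{(d+12)N+1}+1.
$$
*Consider any solution of (2), with consecutive pre-jump states $y_0,\dots,y_M$. Assume one of the following:*

- *(a) the dwell times $\tau_0,\dots,\tau_{M-1}$ belong to $T$;*
- *(b) $d\ge2$, and none of the $M$ flow intervals is singular.*

*Then one of $y_0,\dots,y_M$ is equitable.*

*In particular, suppose two agents agree in all these states. Then the solution enters $\mathcal P(\pi)^d$ for a common AEP $\pi$ that has both agents in one cell, and it stays there whatever the later jump times are.*

*Proof.* Take $\theta$ generic as in Section 4, and then $\gamma$ satisfying (4). This order suffices. The pairs for which the theorem fails form a countable union of projections of Borel sets, so this set has the Baire property. The Kuratowski–Ulam theorem then gives joint genericity (Kechris, 1995).

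Suppose that no $y_s$ is equitable, and write $L=L_{\rm j}$. Let $Y_s\subset\mathbb R^d$ be the set of rows of $y_s$. For $p\in Y_s$, let $\mathbf 1_{s,p}$ be the characteristic vector of the agents located at $p$. Then
$$
z_s=\sum_{p\in Y_s}\big(\mathbf 1_{s,p}\,e(p)-L\mathbf 1_{s,p}\,g(p)\big).\tag{7}
$$
Let $\Lambda$ be the set of points of rank zero in $Y_0\cup\dots\cup Y_M$. For a finite set $K$, put
$$
\mathcal N_s(K)=\operatorname{span}\{\mathbf 1_{s,p}:p\in Y_s\setminus K\}.
$$
Throughout the proof, "invariant" means $L$-invariant.

**Step 1: one jump.** *Let $1\le s\le M-1$ and $K\supseteq\Lambda$, and suppose that $\mathcal N_s(K)$ is invariant. Then:*

(i) *$(z_{s-1},K)$ determines $y_s$;*

(ii) *either $(y_{s+1},\gamma(K))$ determines $z_s$, or*
$$
\operatorname{rk}\big(\gamma(Y_s\setminus K)\mid\gamma(K)\big)\le2d\,|Y_s\setminus K|-d.\tag{8}
$$

Under (a) this follows from Proposition 4, even without invariance. Assume (b), and let $S$ be the set of agents whose row of $y_s$ lies in $K$. The vector $L\mathbf 1_{S^c}$ belongs to $\mathcal N_s(K)$, so it vanishes on $S$. Hence $S$ is closed in $\mathcal G_{\rm j}$. If $S$ is empty, then $\pi(y_s)$ is an AEP of $\mathcal G_{\rm j}$, and therefore not of $\mathcal G_{\rm f}$.

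For (i), let $R$ be the resting set on the interval before jump $s$. Proposition 3 gives $R\subseteq S$. If all agents rest, or if an agent of $S$ moves, Proposition 4 applies. Otherwise $R=S$ is a proper subset, closed in both digraphs. By (b) it is empty, and the last case of Proposition 4 applies.

For (ii), let $R$ be the resting set on the interval after jump $s$. Since $S$ is closed in $\mathcal G_{\rm j}$, its rows in $z_s$ are determined by $\gamma(K)$. If all agents rest, or if an agent of $S$ moves, Proposition 4 gives the first alternative.

If an agent outside $S$ rests, its row in $z_s$ has rank zero. By (7), $g(Y_s)$ then determines $e(p)$ for some $p\in Y_s\setminus K$, which gives (8).

The remaining case is $R=S$, and both sets are empty by (b). Then $z_s\in\mathcal P(\pi(y_s))^d$. If $\pi(z_s)=\pi(y_s)$, the last case of Proposition 4 gives the first alternative. Otherwise the jump merges two distinct points $p,p'\in Y_s$. Then $e(p)-e(p')$ is a rational combination of the values $g(Y_s)$, which gives (8).

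**Step 2: two counts.** Let $I\subseteq[1,M-1]$ be an interval of indices, and let $\Lambda\subseteq P\subseteq\Lambda\cup\bigcup_{s\in I}Y_s$. For $s\in I$, define the known points and the new points by
$$
K_s=\Lambda\cup\bigcup_{s'\in I,\ s'<s}(P\cap Y_{s'}),\qquad P_s=(P\cap Y_s)\setminus K_s.
$$
The sets $P_s$ partition $P\setminus\Lambda$. Suppose that there are tuples $a,b$ such that, for all $s\in I$:

- **(H1)** $\mathcal N_s(P)$ is invariant, and $\gamma(Y_s\setminus P)$ is free over $\gamma(P)$;
- **(H2)** $\operatorname{rk}(P_s\mid\gamma(P),K_s,a)\le\operatorname{rk}(y_s\mid z_{s-1},K_s)$;
- **(H3)** $\operatorname{rk}(\gamma(P_s)\mid P,\gamma(K_s),b)\le\operatorname{rk}(\gamma(P_s)\mid y_{s+1},\gamma(K_s))$.

Let $A$ be the number of $s\in I$ for which $\mathcal N_s(K_s)$ is not invariant, and let $c=2d|P|-\operatorname{rk}(\gamma(P))\ge0$. We claim that
$$
c\le A+\operatorname{rk}(a),\qquad(d-1)A\le c/d+\operatorname{rk}(b).\tag{9}
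$$
Under (a), the first bound improves to $c\le\operatorname{rk}(a)$.

*Forward count.* By (4) and (1),
$$
c\le\operatorname{rk}(P\mid\gamma(P))\le\operatorname{rk}(a)+\sum_{s\in I}\operatorname{rk}(P_s\mid\gamma(P),K_s,a).
$$
By (H2), each summand is at most $1$. By Step 1(i), it is zero when $\mathcal N_s(K_s)$ is invariant. Under (a) it is always zero. This proves the first bound and its improvement.

*Backward count.* The right side of (H3) is at most $u_s+v_s$, where
$$
u_s=\operatorname{rk}(z_s\mid y_{s+1},\gamma(K_s))\le1,\qquad v_s=\operatorname{rk}(\gamma(P_s)\mid z_s,\gamma(K_s)).
$$
Subtract from (7) the terms with $p\in K_s$, and reduce modulo $\mathcal N_s(P)^d$. By (H1), this removes the terms with $p\notin P$. What remains is the image of $\gamma(P_s)$ under a rational linear map onto
$$
\Big(\big(\mathcal N_s(K_s)+L\mathcal N_s(K_s)\big)\big/\mathcal N_s(P)\Big)^d.
$$
By (R2), $v_s\le d|P_s|$ always, and $v_s\le d|P_s|-d$ if $\mathcal N_s(K_s)$ is not invariant.

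Let $B$ be the number of indices with $u_s=1$ and $\mathcal N_s(K_s)$ invariant. Using (4), (1) and (H3), we get
$$
\begin{aligned}
2d|P|\le\operatorname{rk}(P,\gamma(P))
&\le\operatorname{rk}(b)+d|P\setminus\Lambda|+2d|\Lambda|+\sum_{s\in I}(u_s+v_s)\\
&\le\operatorname{rk}(b)+2d|P|+B-(d-1)A.
\end{aligned}
$$
At each of these $B$ indices, (8) holds with $K=K_s$. The freeness in (H1) then gives $\operatorname{rk}(\gamma(P_s)\mid\gamma(K_s))\le2d|P_s|-d$. Summing over $I$ yields $dB\le c$, which completes the proof of (9).

**Step 3: a long interval without new relations.** Put $Z_s=\Lambda\cup Y_1\cup\dots\cup Y_s$ and $U_s=(Z_s,\gamma(Z_s))$. Apply Step 2 with $I=[1,M-1]$, $P=Z_{M-1}$, $a=z_0$ and $b=y_M$. Condition (H1) is trivial here. Conditions (H2) and (H3) hold because $(\gamma(P),a)$ determines $z_{s-1}$ and $(P,b)$ determines $y_{s+1}$.

Under (b), (9) gives
$$
A\le\frac{d(d+1)}{d^2-d-1}\,N\le6N.
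$$
By Step 1(i), $\operatorname{rk}(y_s\mid U_{s-1})$ is therefore zero for all but at most $6N$ indices $s\in[2,M-1]$, and it never exceeds $1$. Under (a) it is always zero.

Next, (1) gives
$$
\delta(Z_s)-\delta(Z_{s-1})=\operatorname{rk}(y_s\mid U_{s-1})+\operatorname{rk}\big(\gamma(Z_s\setminus Z_{s-1})\mid U_{s-1},y_s\big)-2d|Z_s\setminus Z_{s-1}|.
$$
So $\delta(Z_s)$ increases by at most $6N$ in total. It starts from $\delta(Z_1)\le dN$ and stays nonnegative, so it decreases at most $(d+6)N$ times.

Apart from at most $(d+12)N$ exceptional indices, the first term on the right vanishes and $\delta$ does not change. At every such nonexceptional index, $\gamma(Z_s\setminus Z_{s-1})$ is free over $U_{s-1}$.

Let $\kappa=15N^2$. One of the intervals $(\kappa^l,\kappa^{l+1}]$, $0\le l\le(d+12)N$, contains no exceptional index. Write it as $(n,\kappa n]$, and set
$$
U=U_n,\qquad O_s=Y_s\setminus Z_n,\qquad\mathcal O_s=\mathcal N_s(Z_n).
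$$
By (1), $\gamma(Z_{\kappa n}\setminus Z_n)$ is free over $U$. In particular,
$$
\gamma(O_s)\text{ is free over }U\qquad(n<s\le\kappa n).\tag{10}
$$

**Step 4: the number of later points stabilizes.** Let $n<s<\kappa n$. By (7), (10) and (R2),
$$
d\dim(\mathcal O_s+L\mathcal O_s)=\operatorname{rk}(z_s\mid U)\le\operatorname{rk}(y_{s+1}\mid U)+\operatorname{rk}(\tau_s)\le d|O_{s+1}|+\operatorname{rk}(\tau_s).
$$
Under both (a) and (b) we have $\operatorname{rk}(\tau_s)<d$. Hence
$$
|O_s|\le\dim(\mathcal O_s+L\mathcal O_s)\le|O_{s+1}|.
$$
So $|O_s|$ is constant on an interval $J$ with at least $(\kappa-1)n/(N+1)\ge7Nn$ indices.

If $s,s+1\in J$, then $\mathcal O_s$ is invariant. Apply Step 1(ii) with $K=Z_n$. Alternative (8) contradicts (10), so $(y_{s+1},U)$ determines $z_s$. Therefore $\operatorname{rk}(y_{s+1}\mid U)\ge\operatorname{rk}(z_s\mid U)=d|O_{s+1}|$. We obtain
$$
\mathcal O_s\text{ is invariant and }O_{s+1}\text{ is free over }U\qquad(s,s+1\in J).\tag{11}
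$$

**Step 5: counting without boundary terms.** Choose $s_0$ so that the windows $W_k=[s_0-k,s_0+k]$ lie in $J$ for all $k\le Nn+N+1$. The sets
$$
Q_k=\Lambda\cup\bigcup_{s\in W_k}(Z_n\cap Y_s)
$$
increase with $k$, and $|Z_n\setminus\Lambda|\le Nn$. So $Q_k=Q_{k+1}$ for some $k$ with $N\le k\le Nn+N$. Put $I=W_k$ and $P=Q_k$. Then $Y_s\setminus P=O_s$ for every $s\in W_{k+1}$.

We check the hypotheses of Step 2 with *empty* tuples $a,b$. Condition (H1) follows from (10) and (11).

For (H2), (10) and (R3) allow us to add $\gamma(O_{s-1})$ to the conditioning on the left without changing the rank. Together with $\gamma(P)$, this tuple determines $z_{s-1}$.

For (H3), (11) and (R3) allow us to add $O_{s+1}$ in the same way. Together with $P$, it determines $y_{s+1}$.

Under (a), Step 2 now gives $c=0$. Under (b), it gives $d(d-1)A\le c\le A$, so $A=c=0$. In both cases $\gamma(P)$ is free. By (10), $\gamma(Y_s)$ is then free for every $s\in I$.

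**Step 6: contradiction.** Write $\mathcal P_s=\mathcal P(\pi(y_s))$. For $s\in I$, (7) and (R2) show that $z_s$ has full rank in $(\mathcal P_s+L\mathcal P_s)^d$. By Proposition 5, $\pi(y_{s+1})$ is an AEP of $\mathcal G_{\rm f}$, and
$$
\mathcal P_s+L\mathcal P_s\subseteq\mathcal P_{s+1}.
$$
Since $I$ has more than $N$ indices, $\mathcal P_s=\mathcal P_{s+1}$ for some $s\in I$. This space is invariant under both Laplacians. So $y_s$ is equitable, a contradiction.

The last assertion of the theorem follows from the invariance of $\mathcal P(\pi)^d$. ∎

**Remark 1.** One generic set serves all digraphs, all initial states and all admissible jump sequences at once. In case (b), the jump times may be chosen with full knowledge of the agents. Case (a) covers any prescribed aperiodic schedule, and any triggering rule that is evaluated on a fixed digital clock. The value of $M$ has not been optimized.

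### 5.2. Convergence and asymptotic multi-consensus

From now on, root components and exclusive parts refer to the union graph.

Let $\pi_0$ have the cells $\mathcal H_1,\dots,\mathcal H_\mu$, and singletons elsewhere. It is a common AEP, because each $\mathcal H_l$ is closed. The finest common coarsening of two common AEPs is again one, since $\mathcal P(\pi\vee\pi')=\mathcal P(\pi)\cap\mathcal P(\pi')$. So there is a coarsest common AEP $\pi^\star$ having $\mathcal H_1,\dots,\mathcal H_\mu$ among its cells. This is how we read the coarsest common AEP of Cristofaro and Mattioni (2021).

**Theorem 2.** *Let $(\theta,\gamma)$ be as in Theorem 1. Consider a bounded solution with infinitely many jumps and $0<\tau_{\min}\le\tau_s\le\tau_{\max}<\infty$. Assume one of the following:*

- *the dwell times belong to a finite subset of $T$;*
- *$d\ge2$ and the union graph is strongly connected;*
- *$d\ge2$ and $\liminf_s\max_{i\in\mathcal R_l}|\dot x_i(t_s^-)|>0$ for every $l$.*

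*Then the following statements hold.*

(i) *We have $x_i-x_k\to0$ if and only if $x$ approaches the union of the spaces $\mathcal P(\pi)^d$, where $\pi$ runs over the common AEPs with $i$ and $k$ in one cell.*

(ii) *Suppose also that $\liminf|x_a-x_b|>0$ whenever $a$ and $b$ lie in different root components. Then $x_i-x_k\to0$ only if $i$ and $k$ share a cell of $\pi^\star$.*

(iii) *Let $\alpha>0$ be such that $I-\alpha L_{\rm j}$ has positive diagonal. There is $\varepsilon>0$, depending only on the digraphs, $d$, $\alpha$ and the dwell-time bounds, with the following property. Suppose that the assumption of (ii) holds, and that $Df$, $Dh-I$, $De-I$ and $Dg-\alpha I$ have norm at most $\varepsilon$ on a convex set containing all agent states. Then $x_i-x_k\to0$ if and only if $i$ and $k$ share a cell of $\pi^\star$.*

*Proof.* (i) Sufficiency is clear. Suppose $x_i-x_k\to0$, and let $\bar x$ be a limit of states along times tending to infinity. Consider the pieces of the solution that start $M+1$ jumps before these times.

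By boundedness and continuous dependence, a subsequence converges to a piece of a solution that ends at $\bar x$ and has $x_i=x_k$ throughout. This piece satisfies (a) or (b). In the third case, the reason is that every root component contains a moving agent on each flow interval. Theorem 1 places $\bar x$ in the stated union.

(ii) By (i), a limit point lies in $\mathcal P(\pi)^d$ for a common AEP $\pi$ that groups $i$ and $k$. No cell of $\pi$ meets two root components.

Write $\sim$ for membership in the same cell. If $a\sim b$, then every ancestor of $b$ is equivalent to an ancestor of $a$. This follows from the AEP property, by induction along a path.

Let $a\in\mathcal H_l$ and $b\sim a$, and suppose $b$ has an ancestor in $\mathcal R_m$. That ancestor is equivalent to an ancestor $a'$ of $a$, and $a'\in\mathcal H_l$. In turn, $a'$ has an ancestor in $\mathcal R_l$, which is equivalent to a node of $\mathcal R_m$. Thus $m=l$, and $b\in\mathcal H_l$.

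So each $\mathcal H_l$ is a union of cells of $\pi$, and is therefore a cell of $\pi\vee\pi_0$. It follows that $\pi$ refines $\pi^\star$.

(iii) By (ii), it suffices to show that $x$ approaches $\mathcal P(\pi^\star)^d$. Consider first the linear system (3). The matrices $e^{-\tau_sL_{\rm f}}(I-\alpha L_{\rm j})$ are stochastic. Their diagonal entries, and their entries on the edges of the union graph, are uniformly bounded below. Hence each $\mathcal H_l$ converges to a consensus value at a uniform exponential rate (Cao et al., 2008).

Compare with the solution that starts at these values on the $\mathcal H_l$ and at zero on the common part. It stays in $\mathcal P(\pi^\star)^d$. Every node of the common part has an ancestor in some $\mathcal H_l$, so the common block of any product of $N$ of these matrices has row sums uniformly below $1$. The difference of the two solutions therefore decays exponentially. Thus the linear dynamics modulo $\mathcal P(\pi^\star)^d$ is uniformly exponentially stable.

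Let $\Pi$ average over the cells of $\pi^\star$, and put $\eta=x-\Pi x$. The rows of $\Pi x$ remain in the convex set. The flow and jump maps of (2) differ from the linear ones by $O(\varepsilon)$-Lipschitz maps that preserve $\mathcal P(\pi^\star)^d$. Comparing their values at $x$ and $\Pi x$, we see that $\eta$ obeys the linear quotient dynamics up to errors $O(\varepsilon|\eta|)$.

Choose a number of jumps over which the linear quotient dynamics contracts by the factor $1/2$. For small $\varepsilon$, Gronwall's inequality gives the factor $3/4$ for $\eta$. Hence $\eta\to0$. ∎

## 6. Examples

**Example 1 (genericity is needed).** Consider the linear model (3) with $0<\alpha<1/2$. Let both digraphs have the edges $1\to3$, $2\to3$ and $3\to4$. Agents $1$ and $2$ are constant, while $x_3$ and $x_4$ converge to $(x_1+x_2)/2$.

If $x_1\ne x_2$, the limit is an equilibrium with partition $\{\{1\},\{2\},\{3,4\}\}$. This is not an AEP, and $\pi^\star$ consists of singletons. So the clusters of the linear model can be strictly coarser than $\pi^\star$.

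**Example 2 (the threshold $d\ge2$ is sharp).** Let $d=1$ and $N=3$. Let $\mathcal G_{\rm f}$ have no edges, and let $\mathcal G_{\rm j}$ be a directed cycle, so that the union graph is strongly connected. Take
$$
f(x)=1,\qquad e(x)=\tfrac12(3x-x^3)-1,\qquad g(x)=\tfrac14x^2,
$$
with $h$ arbitrary, and jump when $g(x_1)=g(x_2)$.

The state $(1,-1,1)$ jumps to $(0,-2,0)$. After flowing for a time $t$, we have $g(x_1)-g(x_2)=t-1$. So the next jump occurs at $t=1$, again from $(1,-1,1)$. Agents $1$ and $3$ agree forever, although $\{\{1,3\},\{2\}\}$ is not an AEP of the cycle.

This behavior survives all small perturbations. Let $\phi$ be the flow of $f$. A periodic solution through $(a,b,a)$ exists whenever
$$
\phi_\tau(e(a))-a=0,\qquad\phi_\tau(e(b))-b=0,\qquad g(a)-g(b)=0.
$$
At $(a,b,\tau)=(1,-1,1)$, the Jacobian has rows $(-1,0,1)$, $(0,-1,1)$ and $(\frac12,\frac12,0)$. Its determinant is $1$. By the implicit function theorem, such a solution exists for an open set of $(\theta,\gamma)$.

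**Example 3 (exact clusters on arbitrary digraphs).** Fix any digraphs, dwell-time bounds, and $\alpha$ as in Theorem 2(iii). Let $d=2$, with agent coordinates $(u,v)$. For small $\beta>0$, take
$$
f=(0,1),\qquad h(x)=x,\qquad e(u,v)=(u-\beta\sin u,\ (1-\beta)v),\qquad g(x)=\alpha x.
$$
Consider the box defined by $|u_i-2\pi l|\le1$ on $\mathcal H_l$, by $2\pi-1\le u_i\le2\pi\mu+1$ on the common part, and by $|v_i|\le2\tau_{\max}/\beta$ for all $i$.

By monotonicity, a jump followed by a flow maps this box uniformly into its interior. So solutions are bounded and different root components stay apart. In each root component, an agent with the least $v$ has $\dot v\ge1$.

Boundedness, separation and a positive lower bound on this speed persist under small perturbations. Hence, for generic nearby agents, every solution starting with a jump from the box has exactly the cells of $\pi^\star$ as its clusters. This holds for every jump sequence within the dwell-time bounds.

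## 7. Conclusions

For generic agents of dimension at least two and a strongly connected union graph, lasting agreement in (2) always comes from a partition that is almost equitable for both digraphs, however the jumps are triggered. For scalar agents this remains true with dwell times in a prescribed countable set, and it can fail robustly under state-driven jumps.

For general digraphs and unrestricted jump times, the proof excludes singular intervals. We do not know whether this restriction can be removed. It is also open whether $M$ can be taken polynomial in $N$.
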